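\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,array,hyperref}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}
\newtheorem{lemm}{Lemma}
\newtheorem{corr}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{asmp}{Assumption}
\newtheorem{rmk}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\tend}{t_{\mathrm{end}}}
\newcommand{\bQ}{\bar Q}

\title{The End of the Transient Phase of Noisily Observed\\ Gossip Opinion Dynamics on Arbitrary Undirected Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

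\begin{document}
\maketitle

\begin{abstract}
We determine when gossip opinion dynamics with stubborn agents become statistically indistinguishable from their steady state. The network is any undirected weighted graph in which every regular agent has a path to a stubborn one. Opinions are observed through one survey with independent noisy answers. The log-likelihood of an answer must have two bounded derivatives in the opinion, and some score of the answer must have a mean that increases with the opinion at a positive rate. Noisy yes/no questions and additive logistic noise are examples. Let $t_*$ be the first time at which the expected trajectories from the two extreme initial states are within Euclidean distance one, and let $1-\lambda$ be the top eigenvalue of the expected update matrix. We prove that, for the worst initial state, the transient phase ends at time $t_*+O(\lambda^{-1}\log(2+\lambda t_*))$, with a constant independent of the network. The end is abrupt exactly when $\lambda t_*\to\infty$. We also prove that surveys of two processes started from $x$ and $x'$ are within $C(1-\lambda)^t\|x-x'\|$ in total variation, again with $C$ independent of the network. If $n$ regular agents receive equal total stubborn influence, this gives the end time $(\log n+O(1))/(2\lambda)$ for every community structure. The corresponding statements for exact opinions in Wasserstein distance are false. The proofs rest on a dimension-free hypercontractive inequality that needs neither reversibility nor a formula for the steady state.
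\end{abstract}

\section{Introduction}\label{sec_intro}

Suppose that a survey of a social network shows two camps. They may be a lasting feature of the network, sustained by agents who never change their minds, or they may be what remains of the initial opinions. To interpret the survey, one needs to know how long the initial opinions leave a detectable trace. Xing and Johansson~\cite{XJ} raise this issue for the gossip model with stubborn agents. They describe the early clusters of the model on a weighted graph with two communities, ask when its distribution comes close to the stationary one, and leave general graphs to future work.

The difficulty is that the steady state is itself random. When stubborn agents disagree, the other agents keep fluctuating~\cite{ACFO}. The process is not reversible, and there is in general no usable formula for its stationary distribution. An observer could exploit variances, correlations, or any other feature of the data, so convergence of the expected opinions does not by itself mean that the transient phase is over. We show that, for noisy observations and the worst initial state, the expected dynamics nevertheless determine when it is over.

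\subsection{Related Work}\label{sec_related}

Convergence rates of gossip without stubborn agents are studied in~\cite{Boyd,FZ}, and those of deterministic averaging with stubborn agents in~\cite{GS}. For gossip with stubborn agents, the paper~\cite{ACFO} proves convergence in distribution and analyzes the first two stationary moments. Concentration over random graphs and recovery of communities are treated in~\cite{XJconc,XJrec}. The closest earlier result on our question is~\cite[Theorem~3]{XJ}. For two equal communities with equal stubborn influence, it bounds from above the time at which the Wasserstein distance to stationarity becomes small. No matching lower bound is given.

In probability theory, gossip without stubborn agents is called the averaging process~\cite{AL}. Its equilibrium is a single consensus state. An abrupt approach to equilibrium, called cutoff, is known for complete graphs~\cite{CDSZ} and for hypercubes and complete bipartite graphs~\cite{CQS}. Quattropani and Sau~\cite{QS} prove total-variation cutoff for a sampled version of the process on graphs satisfying Nash inequalities. They also point out that the general mean-square contraction rate of the process is only half of the rate of its expectation. A loss of this kind is the main obstacle here.

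The form of our answer comes from work on spin and particle systems. The Euclidean norm of the expected profile locates the cutoff for the high-temperature Ising model~\cite{LS}; see also~\cite{CPS} for the noisy voter model. Salez~\cite{Salez} proves that the same quantity governs the reversible exclusion process with reservoirs on every network. Our time $t_*$, the test statistic in our lower bound, and the form of our corollaries follow his paper. His upper bound uses negative dependence and a product stationary distribution, and it does not apply to our model. For exclusion with unequal reservoirs, which is the analogue of disagreeing stubborn agents, cutoff on a path is proved in~\cite{Tran}, and mixing times and spectra on general graphs are studied in~\cite{SS}. Other recent advances concern the conservative exclusion process~\cite{HKS} and the width of the mixing window of a general Markov process~\cite{PS}. The last result does not locate the mixing time, and the observations considered here do not form a Markov process.

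\subsection{Contribution}

Let $\bQ$ be the expected update matrix of the regular agents, let $1-\lambda$ be its largest eigenvalue, and let $t_*$ be the first $t$ with $\|\bQ^t\one\|\le1$. Let $\tend(\eps)$ be the first time at which a survey is within $\eps$ in total variation of a stationary survey, for every initial state. For every undirected network in which each regular agent has a path to a stubborn one, and every noisy but informative survey (Assumptions~\ref{asmp_net}--\ref{asmp_info}), we prove that
\begin{equation}\label{eq_main}
 t_*-\frac{C_\eps}{\lambda}\le \tend(\eps)\le t_*+\frac{C_\eps\log(2+\lambda t_*)}{\lambda}
\end{equation}
(Theorem~\ref{thm_end}). The constant depends only on $\eps$ and the survey. Nothing is assumed about degrees, expansion, or the number, strength, and opinions of the stubborn agents. It follows that the transient phase ends abruptly if and only if $\lambda t_*\to\infty$. For the standard update rule, this holds on every sequence of unweighted graphs with $n$ regular agents and $o(n)$ edges to stubborn agents (Corollary~\ref{cor_cutoff}).

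Our second result is that a survey forgets the initial opinions at the rate of the expected dynamics, with a constant independent of the network (Theorem~\ref{thm_forget}). It removes the logarithm in~\eqref{eq_main} when all regular agents receive the same total stubborn influence (Corollary~\ref{cor_spectral}). This gives a closed formula for the end time in the model of~\cite{XJ}, valid in all three parameter regimes of that paper.

These results cannot be obtained by coupling opinion vectors so that they become close in Euclidean norm. On a star, every such coupling needs time $(4/3-o(1))t_*$ (Section~\ref{sec_examples}). The delay is caused by the few agents who have interacted unusually rarely. A noisy survey cannot tell who these agents are, and we turn this observation into a hypercontractive inequality valid on every network (Lemma~\ref{lem_hyper}). This inequality is the main technical contribution.

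\subsection{Outline}
Section~\ref{sec_problem} defines the dynamics, the observations, and the problem. Section~\ref{sec_results} contains the results, Section~\ref{sec_examples} works out three examples, and Section~\ref{sec_conclusion} concludes. Three lemmas are proved in the Appendix.

\medskip
\noindent\textbf{Notation.}
We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $\|\cdot\|_r$ for the $\ell^r$ norm. The all-one and all-zero vectors are $\one$ and $\zero$, and $\mathbf e_i$ is the $i$-th unit vector. For a vector $u$, the expressions $|u|$, $u^q$, and $u\ge0$ are entrywise. For symmetric matrices, $A\preceq B$ means that $B-A$ is positive semidefinite. The total variation distance is $\dtv(\mu,\mu')=\sup_A|\mu(A)-\mu'(A)|$. The letter $C$ denotes a positive constant that depends only on the number $L$ in Assumptions~\ref{asmp_noise} and~\ref{asmp_info} and may change from line to line. The constant $C_\eps$ may also depend on $\eps$. Numbered constants depend only on $L$ and keep their values.

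\section{Problem Formulation}\label{sec_problem}

Consider a finite undirected graph without self-loops. Its nodes are the regular agents $\mathcal V_r=\{1,\dots,n\}$ and a set $\mathcal V_s$ of stubborn agents. Thus $n$ counts regular agents only. Each edge $e=\{i,j\}$ in the edge set $\mathcal E$ has at least one regular endpoint and has weight $a_{ij}>0$. Let $\alpha$ be the total edge weight and $w_e=a_{ij}/\alpha$. Stubborn agent $j$ has a fixed opinion $z_j\in[0,1]$, and the regular agents have opinions $X(t)\in[0,1]^n$, $t\in\NN=\{0,1,\dots\}$. Any other bounded range of opinions can be rescaled to $[0,1]$.

Edges $\omega_1,\omega_2,\dots$ are drawn independently from $w$. When $e$ is drawn, each regular endpoint moves a fraction $\gamma_e\in(0,1/2]$ of the way to the opinion of the other endpoint. The \emph{standard rule}, used in~\cite{XJ}, is $\gamma_e\equiv1/2$. In vector form,
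\begin{equation}\label{eq_update}
 X(t)=Q_{\omega_t}X(t-1)+b_{\omega_t},\qquad Q_e=I-\gamma_e d_ed_e^\top .
\end{equation}
Here $d_e=\mathbf e_i-\mathbf e_j$ and $b_e=\zero$ if $i,j\in\mathcal V_r$, whereas $d_e=\mathbf e_i$ and $b_e=\gamma_ez_j\mathbf e_i$ if $i\in\mathcal V_r$ and $j\in\mathcal V_s$. We write $\EE_x$ and $\Var_x$ when $X(0)=x$.

A \emph{survey} is given by positive probability densities $\kappa(\xi,\cdot)$, $\xi\in[0,1]$, on a $\sigma$-finite space $(\mathcal Y,\nu)$ of answers. An agent with opinion $\xi$ gives an answer with density $\kappa(\xi,\cdot)$, independently of everything else. Let $K_x$ be the resulting product distribution on $\mathcal Y^n$ when the opinion vector is $x$. Let $Y(t)$ be the vector of answers at time $t$, and let $\mu_x(t)$ be its distribution when $X(0)=x$. Under Assumption~\ref{asmp_net} below, $X(t)$ has a unique stationary distribution $\pi$, and we set $\mu_\pi=\int K_x\,\pi(dx)$. Define
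\[
 d(t)=\sup_{x\in[0,1]^n}\dtv(\mu_x(t),\mu_\pi),\qquad
 \tend(\eps)=\min\{t\in\NN: d(t)\le\eps\}.
\]
Conditioning on the first step shows that $d$ is nonincreasing. The two error probabilities of the best test between $\mu_x(t)$ and $\mu_\pi$ sum to $1-\dtv(\mu_x(t),\mu_\pi)$. Hence, after time $\tend(\eps)$, no test based on one survey does appreciably better than guessing, even if it knows the network and the initial opinions.

\medskip
\noindent\textbf{Problem.} For an arbitrary network, determine $\tend(\eps)$ and decide when its leading order is independent of $\eps$.
\medskip

Theorem~\ref{thm_end} answers the first part and Corollary~\ref{cor_cutoff} the second. Proposition~\ref{prop_W} compares the answer with the Wasserstein criterion of~\cite{XJ}.

\section{Theoretical Analysis}\label{sec_results}

Section~\ref{sec_main} states and derives the results, and Section~\ref{sec_dis} discusses their scope.

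\subsection{Main Results}\label{sec_main}

We make one assumption on the network and two on the survey. Throughout, $L\ge1$ is fixed.

\begin{asmp}[Network]\label{asmp_net}
There are $n\ge2$ regular agents, and each has a path to a stubborn agent.
\end{asmp}

\begin{asmp}[Noisy answers]\label{asmp_noise}
For every $y\in\mathcal Y$, the function $\xi\mapsto\log\kappa(\xi,y)$ is twice continuously differentiable on $[0,1]$, and its first two derivatives are at most $L$ in absolute value.
\end{asmp}

\begin{asmp}[Informative answers]\label{asmp_info}
There is a function $g:\mathcal Y\to\RR$ such that, for all $\xi\in[0,1]$, we have $\int g^2\kappa(\xi,\cdot)\,d\nu\le L$, and the mean $\bar g(\xi)=\int g\,\kappa(\xi,\cdot)\,d\nu$ satisfies $\bar g'(\xi)\ge1$.
\end{asmp}

The survey is called \emph{unbiased} if one can take $\bar g(\xi)=\xi$.

\begin{rmk}
The assumptions cover a yes/no question answered positively with probability $\sigma+(1-2\sigma)\xi$, where $0<\sigma<1/2$. They cover Gaussian measurement noise followed by rounding to a finite scale with at least two levels. They also cover additive logistic noise of any fixed scale, so the survey may be as accurate as one wishes. The first and third examples are unbiased. Assumption~\ref{asmp_info} is used only for lower bounds. Some noise is necessary, because exact opinions can remain at total variation distance one from $\pi$ forever (Section~\ref{sec_examples}).
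\end{rmk}

Let $\bQ=\sum_ew_eQ_e$. Denote its largest eigenvalue by $1-\lambda$, and let $\eta\ge0$ be a corresponding unit eigenvector. Set
\[
 h(t)=\bQ^t\one=\EE_{\one}\{X(t)\}-\EE_{\zero}\{X(t)\},\qquad
 t_*=\min\{t\in\NN:\|h(t)\|\le1\}.
\]
For $s\le t$, let $\Phi_{s,t}=Q_{\omega_t}\cdots Q_{\omega_{s+1}}$, with $\Phi_{t,t}=I$. Call a finite family of vectors $(\delta_k)$ \emph{admissible at} $x\in[0,1]^n$ if
\begin{equation}\label{eq_adm}
 x+\delta_k\in[0,1]^n\ \text{ and }\ \|\delta_k\|_1\le1\ \text{ for all }k,\qquad \sum_k\delta_k\delta_k^\top\preceq I .
\end{equation}
The last condition gives $\|\sum_ka_k\delta_k\|\le\|a\|$ for all real coefficients $a_k$, and $\sum_k\delta_{ki}^2\le1$ for each coordinate $i$. The first lemma shows that the effects of the individual interactions always form an admissible family.

\begin{lemm}\label{lem_basic}
Under Assumption~\ref{asmp_net}, the following hold.

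(i) The matrix $\Phi_{s,t}$ is nonnegative, its row and column sums are at most one, and $\|\Phi_{s,t}\|\le1$. Moreover, $0\preceq Q_e\preceq I$ and $0<\lambda\le1/(2n)$. From every initial state, $X(t)$ converges in distribution to a unique stationary distribution $\pi$.

(ii) Fix $X(0)$ and $\omega_1,\dots,\omega_s$. For $1\le k\le s$, let $X(s)+\delta_k$ be the state at time $s$ when step $k$ is skipped. Then $(\delta_k)$ is admissible at $X(s)$.
\end{lemm}

\begin{proof}
(i) The statements on $Q_e$ and $\Phi_{s,t}$ follow from~\eqref{eq_update}. The form $u^\top(I-\bQ)u=\sum_ew_e\gamma_e(d_e^\top u)^2$ vanishes only at $u=\zero$, and it is at most $1/2$ at $u=\one$. This gives the bounds on $\lambda$. A stationary distribution exists because the updates are continuous maps of a compact set. Since $Q_e^2\preceq Q_e$, two copies driven by the same edges satisfy $\EE\{\|X(t)-X'(t)\|^2\}\le n(1-\lambda)^t$. Uniqueness and convergence follow.

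(ii) We have $\delta_k=\Phi_{k,s}(X(k-1)-X(k))$. With $e=\omega_k$, the vector $X(k-1)-X(k)$ equals $c\gamma_ed_e$ for some $|c|\le1$. Its $\ell^1$ norm is at most one, and its outer product with itself is at most $\gamma_ed_ed_e^\top=I-Q_e\preceq I-Q_e^2$. Hence $\|\delta_k\|_1\le1$ and
\[
 \delta_k\delta_k^\top\preceq\Phi_{k,s}\Phi_{k,s}^\top-\Phi_{k-1,s}\Phi_{k-1,s}^\top .
\]
The sum over $k$ telescopes and is at most $I$.
\end{proof}

In particular $\lambda\le1/4$, so $\exp(-2\lambda)\le1-\lambda\le\exp(-\lambda)$. The next lemma supplies the lower bounds.

\begin{lemm}\label{lem_lower}
Suppose that Assumptions~\ref{asmp_net}--\ref{asmp_info} hold. For $a\in\RR^n\setminus\{\zero\}$, let $\Delta$ be the difference between the means of $\sum_ia_ig(Y_i)$ under $\mu_x(t)$ and under $\mu_\pi$. Then $\dtv(\mu_x(t),\mu_\pi)\ge\Delta^2/(\Delta^2+C\|a\|^2)$. Consequently,
\begin{equation}\label{eq_lower}
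 d(t)\ge\frac{\|h(t)\|^2}{\|h(t)\|^2+C}.
\end{equation}
\end{lemm}

\begin{proof}
Lemma~\ref{lem_basic}(ii) bounds the variance of the statistic by $C\|a\|^2$. See Appendix~\ref{app_lower}.
\end{proof}

We now state the key inequality. It says that no function of the survey can depend strongly on the distant past. We allow some recent edges to be prescribed, because we will later condition on them.

\begin{lemm}[Hypercontractivity]\label{lem_hyper}
Under Assumptions~\ref{asmp_net} and~\ref{asmp_noise}, there is $C_0\ge1$ with the following property. Fix $X(0)$, times $s\le t$, and a set $J\subseteq\{s+1,\dots,t\}$. Let the edges $\omega_k$ with $k\le s$ or $k\in J$ be drawn independently from $w$, and let the other edges be fixed arbitrarily. If $p\ge2$ and $\lambda|J|\ge C_0\log p$, then for every bounded measurable $f:\mathcal Y^n\to[0,\infty)$, the random variable $F=\EE\{f(Y(t))\mid\omega_1,\dots,\omega_s\}$ satisfies
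\begin{equation}\label{eq_hyper}
 \big(\EE\{F^p\}\big)^{1/p}\le\big(\EE\{f(Y(t))\}\big)^{1-1/p}\big(\EE\{f(Y(t))^2\}\big)^{1/(2p)} .
\end{equation}
\end{lemm}

\begin{proof}
One interaction changes the likelihood of the whole survey by a bounded factor. Therefore the dynamics still contract after their distribution is weighted by $f$. This makes the sum of the squared effects of old interactions on $\log F$ small, and an entropy argument then yields~\eqref{eq_hyper}. The full proof is in Appendix~\ref{app_hyper}.
\end{proof}

A change $u$ in the initial state changes $X(t)$ by $\Phi_{0,t}u$. We need to bound the correlation of this vector with functions of the survey. Let $\beta(m)$ be the smallest number such that
\begin{equation}\label{eq_beta}
 \EE_x\{f(Y(t))^\top\Phi_{t-m,t}\,u\}\le\beta(m)\,\|u\|\,\big(\EE_x\{\|f(Y(t))\|^2\}\big)^{1/2}
\end{equation}
for all $x$, all $t\ge m$, all $u\ge0$, and all bounded measurable $f:\mathcal Y^n\to[0,\infty)^n$. Clearly $\beta(m)\le1$. The next lemma allows $u$ to be random and to depend on old interactions. Its point is that the main term involves moments of order close to one instead of second moments.

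\begin{lemm}\label{lem_transfer}
Suppose that Assumptions~\ref{asmp_net} and~\ref{asmp_noise} hold, and set $C_1=100C_0$. Let $p\ge2$, $q=p/(p-1)$, and $t\ge m\ge(C_1/\lambda)\log p$. Let $f$ be as in~\eqref{eq_beta} with $\EE_x\{\|f(Y(t))\|^2\}\le1$. Let $D\ge0$ be a random vector determined by $\omega_1,\dots,\omega_{t-m}$, and set $v_j=(\EE\{D_j^q\})^{1/q}$. Then
\[
 \EE_x\{f(Y(t))^\top\Phi_{t-m,t}D\}\le\beta(m)^{1-1/p}\|v\|+0.54^m\big(\EE\{\|D\|^2\}\big)^{1/2}.
\]
\end{lemm}

\begin{proof}
Write $Q_e=(I+P_e)/2$. The matrix $P_e=I-2\gamma_ed_ed_e^\top$ is nonnegative and has norm at most one. Let $J$ be a uniformly random subset of $\{t-m+1,\dots,t\}$, independent of everything else. Let $P^J$ be the product of the $P_{\omega_k}$ over the steps $k$ of this interval that are not in $J$, with later steps on the left. Expanding the product shows that $\Phi_{t-m,t}$ is the average of $P^J$ over $J$. Thus, with $f^J=(P^J)^\top f(Y(t))$, the quantity to be bounded is $\EE\{D^\top f^J\}$. Note that $f^J\ge0$ and $\|f^J\|\le\|f(Y(t))\|$.

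Markov's inequality gives
\[
 \PP\{|J|<m/100\}\le25^{m/100}\,\EE\{25^{-|J|}\}=(0.52\cdot25^{1/100})^m\le0.54^m .
\]
By the independence of $J$ and the Cauchy--Schwarz inequality, this event contributes at most $0.54^m(\EE\{\|D\|^2\})^{1/2}$.

Let $\mathcal H$ be the $\sigma$-field generated by $J$ and the edges appearing in $P^J$. Given $\mathcal H$, the remaining edges are independent with distribution $w$, and $f^J_j$ is a fixed nonnegative function of $Y(t)$. Put $A_j=\EE\{f_j^J\mid\mathcal H\}$ and $B_j=(\EE\{(f_j^J)^2\mid\mathcal H\})^{1/2}$. If $|J|\ge m/100$, H\"older's inequality and Lemma~\ref{lem_hyper} give
\[
 \EE\{D_jf^J_j\mid\mathcal H\}\le v_jA_j^{1-1/p}B_j^{1/p}.
\]
By H\"older's inequality again, the contribution of these sets $J$ is at most
\[
 \Big(\EE\Big\{\sum_jv_jA_j\Big\}\Big)^{1-1/p}\Big(\EE\Big\{\sum_jv_jB_j\Big\}\Big)^{1/p}.
\]
The first expectation equals $\EE_x\{f(Y(t))^\top\Phi_{t-m,t}v\}\le\beta(m)\|v\|$. The second is at most $\|v\|$, since $\sum_j\EE\{B_j^2\}\le1$.
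\end{proof}

The following lemma reduces an arbitrary statistic to correlations of this kind.

\begin{lemm}\label{lem_deriv}
Suppose that Assumptions~\ref{asmp_net} and~\ref{asmp_noise} hold. There is an auxiliary survey $\hat Y(t)$, satisfying Assumption~\ref{asmp_noise} with $2L+6L^2$ in place of $L$, with the following property. For every bounded measurable $\varphi:\mathcal Y^n\to\RR$, there is a bounded measurable $f:\mathcal Y^n\to[0,\infty)^n$ such that, for all $x$, $t$, and $u\in\RR^n$,
\begin{align*}
 \big|u^\top\nabla_x\EE_x\{\varphi(Y(t))\}\big|&\le C\,\EE_x\{f(\hat Y(t))^\top\Phi_{0,t}|u|\},\\
 \EE_x\{\|f(\hat Y(t))\|^2\}&\le\Var_x\{\varphi(Y(t))\}.
\end{align*}
\end{lemm}

\begin{proof}
We split off a small part of the noise and apply Bessel's inequality to it. See Appendix~\ref{app_deriv}.
\end{proof}

In the proofs of the two theorems, $\beta$ and $C_1$ refer to the auxiliary survey.

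\begin{thm}[Forgetting the initial opinions]\label{thm_forget}
Suppose that Assumptions~\ref{asmp_net} and~\ref{asmp_noise} hold. For all $t\in\NN$, all $x,x'\in[0,1]^n$, and all bounded measurable $\varphi:\mathcal Y^n\to\RR$,
\begin{align}
 \|\nabla_x\EE_x\{\varphi(Y(t))\}\|&\le C(1-\lambda)^t\big(\Var_x\{\varphi(Y(t))\}\big)^{1/2},\label{eq_fisher}\\
 \dtv(\mu_x(t),\mu_{x'}(t))&\le C(1-\lambda)^t\|x-x'\|.\label{eq_forget}
\end{align}
\end{thm}

\begin{proof}
It suffices to show that $\beta(t)\le C(1-\lambda)^t$. Indeed, \eqref{eq_fisher} then follows from Lemma~\ref{lem_deriv}. Taking $\varphi$ to be an indicator and integrating from $x'$ to $x$ gives~\eqref{eq_forget}.

Let $m\ge m_0:=\lceil(C_1/\lambda)\log2\rceil$ and $0\le m'\le m$. Put $p=\exp(\lambda m/C_1)\ge2$. For $t\ge m+m'$ and a unit vector $u\ge0$, apply Lemma~\ref{lem_transfer} to $D=\Phi_{t-m-m',t-m}u$. We have $\|D\|\le1$. Since row sums are at most one, Jensen's inequality gives $\EE\{D^q\}\le\bQ^{m'}u^q$. The operator norm of $\bQ^{m'}$ is at most $1$ on $\ell^1$ and is $(1-\lambda)^{m'}$ on $\ell^2$. By the Riesz--Thorin theorem, it is at most $(1-\lambda)^{(2-q)m'}$ on $\ell^{2/q}$. Hence
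\[
 \|v\|\le\|\bQ^{m'}u^q\|_{2/q}^{1/q}\le(1-\lambda)^{(2/q-1)m'}=(1-\lambda)^{(1-2/p)m'},
\]
and therefore
\[
 \beta(m+m')\le\beta(m)^{1-1/p}(1-\lambda)^{(1-2/p)m'}+0.54^m .
\]
Set $\hat\beta(m)=\max\{1,\beta(m)(1-\lambda)^{-m}\}$. As $\lambda\le1/4$, we have $0.54(1-\lambda)^{-2}\le0.96$. Dividing by $(1-\lambda)^{m+m'}$ gives
\[
 \hat\beta(m+m')\le\hat\beta(m)(1-\lambda)^{-3m/p}+0.96^m
 \le\hat\beta(m)\exp\big(6\lambda m\exp(-\lambda m/C_1)+0.96^m\big).
\]
The sum of the last exponent over $m=m_0,2m_0,4m_0,\dots$ is at most $C$. Also $\hat\beta(m)\le(1-\lambda)^{-m_0}\le C$ for $m\le m_0$. Thus $\hat\beta\le C$ on $\NN$.
\end{proof}

\begin{rmk}
Inequality~\eqref{eq_fisher} says that the Fisher information matrix of the survey about the initial state is at most $C(1-\lambda)^{2t}I$. Under Assumption~\ref{asmp_info}, the rate in~\eqref{eq_forget} is optimal on every network. To see this, replace $g$ by zero wherever $|g|>2L^2$. This changes $\bar g'$ by at most $1/2$. The answer of agent $i$ alone then gives $\dtv(\mu_{\one}(t),\mu_{\zero}(t))\ge h_i(t)/(8L^2)$. Finally, $\max_ih_i(t)\ge(1-\lambda)^t$, because $\eta^\top h(t)=(1-\lambda)^t\|\eta\|_1$.
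\end{rmk}

On a heterogeneous network, $\lambda$ and $n$ do not determine $t_*$, so Theorem~\ref{thm_forget} is not enough to prove~\eqref{eq_main}. Lemma~\ref{lem_transfer} leads to a sum of powers of the $h_j$ with exponent slightly below two. The next lemma trades this loss in the exponent for a short additional time. Its proof uses Stein's method of complex interpolation~\cite{Stein}.

\begin{lemm}\label{lem_interp}
Under Assumption~\ref{asmp_net}, for all integers $1\le r\le s\le2r$,
\[
 \sum_jh_j(s)^{2r/s}\le\|h(r)\|^2 .
\]
\end{lemm}

\begin{proof}
Let $N$ be the sum on the left, and let $c_j=h_j(s)^{2r/s}/N$. Then $c_j>0$ and $\sum_jc_j=1$. Since $\bQ\succeq0$, its powers with exponent of positive real part are defined by the spectral theorem, with the eigenvalue zero mapped to zero. The function
\[
 \Psi(\zeta)=\sum_jc_j^{(1-\zeta)/2}\big[\bQ^{(1+\zeta)r}\one\big]_j
\]
is bounded and analytic on the strip $0\le\operatorname{Re}\zeta\le1$. For real $y$, the vector $u=\bQ^{(1+\mathrm iy)r}\one$ has norm $\|h(r)\|$. So $|\Psi(\mathrm iy)|\le\|h(r)\|$ by the Cauchy--Schwarz inequality. Since $\bQ^r$ is symmetric and nonnegative,
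\[
 |\Psi(1+\mathrm iy)|\le\|\bQ^ru\|_1\le h(r)^\top|u|\le\|h(r)\|^2 .
\]
Hadamard's three-lines theorem gives $\Psi(s/r-1)\le\|h(r)\|^{s/r}$. By the choice of $c_j$, we have $\Psi(s/r-1)=N^{s/(2r)}$.
\end{proof}

\begin{thm}[End of the transient phase]\label{thm_end}
Suppose that Assumptions~\ref{asmp_net}--\ref{asmp_info} hold. For every $\eps\in(0,1)$,
\[
 t_*-\frac{C_\eps}{\lambda}\le\tend(\eps)\le t_*+\frac{C_\eps\log(2+\lambda t_*)}{\lambda},
\]
where $C_\eps$ depends only on $\eps$ and $L$. The upper bound does not need Assumption~\ref{asmp_info}.
\end{thm}

\begin{proof}
For $t<t_*$, we have $1<\|h(t_*-1)\|\le(1-\lambda)^{t_*-1-t}\|h(t)\|$. So~\eqref{eq_lower} gives
\[
 d(t)\ge1-C\exp(-2\lambda(t_*-1-t)),
\]
which proves the lower bound.

For the upper bound, fix $M\ge1$ and set
\[
 r=t_*+\Big\lceil\frac M\lambda\Big\rceil,\quad p=2+\lambda r,\quad q=\frac p{p-1},\quad s=\lceil qr\rceil,\quad m=\Big\lceil\frac{C_1\log p+M}\lambda\Big\rceil .
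\]
Then $\|h(r)\|\le\exp(-M)$ and $r\le s\le\min\{2r,\,r+1/\lambda+1\}$. Let $t=s+m$ and $D=\Phi_{0,s}\one$. Since $0\le D_j\le1$, we have $\EE\{D_j^q\}\le\EE\{D_j\}=h_j(s)\le1$. As $2/q\ge2r/s$, Lemma~\ref{lem_interp} shows that the vector $v$ of Lemma~\ref{lem_transfer} satisfies
\[
 \|v\|^2\le\sum_jh_j(s)^{2/q}\le\sum_jh_j(s)^{2r/s}\le\exp(-2M).
\]
Moreover, $m\ge M/\lambda\ge2nM$, so $0.54^m\|D\|\le0.54^{2nM}\sqrt n\le\exp(-M)$.

Let $x,x'\in[0,1]^n$, so that $\Phi_{0,t}|x-x'|\le\Phi_{s,t}D$ entrywise. Apply Lemma~\ref{lem_deriv} to an indicator $\varphi$ with $u=x-x'$, and then Lemma~\ref{lem_transfer} with $\beta(m)\le1$, at every point of the segment from $x'$ to $x$. Integration yields
\[
 \dtv(\mu_x(t),\mu_{x'}(t))\le C\exp(-M).
\]
Since $\mu_\pi=\int\mu_{x'}(t)\,\pi(dx')$, the same bound holds for $d(t)$. Choose $M$, depending only on $\eps$ and $L$, so that $C\exp(-M)\le\eps$. The claim follows from
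\[
 t\le t_*+\frac{2M+1+C_1\log(3+M+\lambda t_*)}{\lambda}+3. \qedhere
\]
\end{proof}

\begin{rmk}
The time $t_*$ is computed from a deterministic linear recursion. It depends neither on the opinions of the stubborn agents nor on the survey. Thus a more accurate survey, or a nonlinear test that uses the whole stationary distribution, can extend the worst-case detection period only within the error terms of Theorem~\ref{thm_end}. Up to those terms, the linear statistic $\sum_ih_i(t)g(Y_i)$ works for as long as any test does.
\end{rmk}

A sequence of networks, with surveys sharing the same $L$, has a \emph{cutoff} if $\tend(1-\eps)/\tend(\eps)\to1$ for every $\eps\in(0,1/2)$.

\begin{corr}\label{cor_cutoff}
Consider a sequence of networks and surveys satisfying Assumptions~\ref{asmp_net}--\ref{asmp_info} with the same $L$.

(i) There is a cutoff if and only if $\lambda t_*\to\infty$. In that case $\tend(\eps)/t_*\to1$ for every $\eps\in(0,1)$.

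(ii) There is a cutoff if the standard rule is used, all edge weights are equal, and the number of edges with a stubborn endpoint is $o(n)$.
\end{corr}

\begin{proof}
We use the bound
\begin{equation}\label{eq_perron}
 \|h(t)\|\ge\eta^\top h(t)=(1-\lambda)^t\|\eta\|_1\ge(1-\lambda)^t .
\end{equation}
(i) Sufficiency follows from Theorem~\ref{thm_end}. Suppose that $\lambda t_*$ is bounded along a subsequence. Then $\lambda\tend(1-\eps)\le\lambda\tend(1/2)$ is bounded there, uniformly in $\eps<1/2$. On the other hand, \eqref{eq_lower} and~\eqref{eq_perron} give $d(t)\ge\exp(-4\lambda t)/C$, so $4\lambda\tend(\eps)\ge\log(1/(C\eps))$. A small enough $\eps$ rules out cutoff.

(ii) Extend $\eta$ by zero to the stubborn agents, and let $\sigma=\sum_{\{i,j\}\in\mathcal E}(\eta_i-\eta_j)^2>0$. The vector $\eta$ minimizes this form among unit vectors on $\mathcal V_r$. Comparison with $\one/\sqrt n$ shows that $\sigma\to0$. Let $a=\|\eta\|_\infty$, and follow a simple path from an agent attaining this value to a stubborn agent. After $k$ steps the value of $\eta$ is at least $a-\sqrt{k\sigma}$. Hence at least $a^2/(4\sigma)$ agents have $\eta_i\ge a/2$, and $\|\eta\|=1$ gives $a^4\le16\sigma$. Thus $\|\eta\|_1\ge1/a\to\infty$. By~\eqref{eq_perron}, $2\lambda t_*\ge\log\|\eta\|_1\to\infty$.
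\end{proof}

When $\eta$ is spread over the network, Theorem~\ref{thm_forget} gives a window of order $1/\lambda$. It also gives the transition time for individual initial states. Let $x^*$ be the mean of $\pi$.

\begin{corr}\label{cor_spectral}
Suppose that Assumptions~\ref{asmp_net}--\ref{asmp_info} hold, and let $\eps\in(0,1)$.

(i) We have $\log\|\eta\|_1-C_\eps\le\lambda\,\tend(\eps)\le\frac12\log n+C_\eps$.

(ii) Suppose that the standard rule is used, and that the edges from each regular agent to stubborn agents have the same total weight $l^{(s)}$. Then, for any graph on the regular agents,
\[
 \Big|\tend(\eps)-\frac{\alpha}{l^{(s)}}\log n\Big|\le C_\eps\frac{\alpha}{l^{(s)}} .
\]

(iii) Suppose that the survey is unbiased and that $|\eta^\top(x-x^*)|\ge\delta\sqrt n$ for some $\delta>0$. There is $M$, depending only on $L$, $\eps$, and $\delta$, such that $\dtv(\mu_x(t),\mu_\pi)$ is at least $1-\eps$ when $\lambda t\le\frac12\log n-M$, and at most $\eps$ when $\lambda t\ge\frac12\log n+M$.
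\end{corr}

\begin{proof}
Theorem~\ref{thm_forget} gives $d(t)\le C\sqrt n\exp(-\lambda t)$, and hence the upper bounds in (i) and (iii). For $\lambda t\le\frac12\log n$, the bound $\lambda\le1/(2n)$ gives $(1-\lambda)^t\ge\exp(-\lambda t-\lambda^2t)\ge\exp(-\lambda t-1)$. The lower bound in (i) now follows from~\eqref{eq_lower} and~\eqref{eq_perron}. For the lower bound in (iii), use Lemma~\ref{lem_lower} with $a=\eta$, for which $|\Delta|=(1-\lambda)^t|\eta^\top(x-x^*)|$. In (ii), all row sums of $\bQ$ equal $1-l^{(s)}/(2\alpha)$. So $\lambda=l^{(s)}/(2\alpha)$, we may take $\eta=\one/\sqrt n$, and (i) applies.
\end{proof}

Finally, we compare with the metric used in~\cite{XJ}. Let $d_W(t)$ be the supremum over initial states of $\inf\EE\{\|X(t)-X^*\|\}$, where the infimum is over couplings of $X(t)$ with $X^*\sim\pi$.

\begin{prop}\label{prop_W}
Under Assumption~\ref{asmp_net}, $\frac12\|h(t)\|\le d_W(t)\le\|h(\lfloor t/2\rfloor)\|$.
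\end{prop}

\begin{proof}
The expected distance under a coupling is at least the distance between the means. Applying this to the initial states $\zero$ and $\one$ gives the lower bound. For the upper bound, drive both copies by the same edges. The entries of $\Phi_{0,t}\one$ lie in $[0,1]$, so
\[
 d_W(t)^2\le\EE\{\|\Phi_{0,t}\one\|^2\}\le\one^\top\bQ^t\one\le\|h(\lfloor t/2\rfloor)\|^2.\qedhere
\]
\end{proof}

\subsection{Discussion and Extension}\label{sec_dis}

Table~\ref{tab} collects the results. By Proposition~\ref{prop_W}, the Wasserstein distance becomes small between $t_*-O(1/\lambda)$ and $2t_*+O(1/\lambda)$. This factor of two is what a direct second-moment argument leaves open. Theorem~\ref{thm_end} closes the gap for surveys. The last example of Section~\ref{sec_examples} shows that for exact opinions the answer is not always $t_*$.

\begin{table}[ht]
\centering
\caption{End of the transient phase under Assumptions~\ref{asmp_net}--\ref{asmp_info}.}\label{tab}
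\smallskip
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{>{\raggedright\arraybackslash}p{0.43\textwidth}|l|l}
\hline
Network & $\tend(\eps)$ & Result\\\hline
Arbitrary & $t_*+O(\lambda^{-1}\log(2+\lambda t_*))$ & Theorem~\ref{thm_end}\\
Unweighted, $o(n)$ edges to stubborn agents, standard rule & $(1+o(1))\,t_*$ & Corollary~\ref{cor_cutoff}\\
Equal total stubborn weight, standard rule & $(\alpha/l^{(s)})(\log n+O(1))$ & Corollary~\ref{cor_spectral}\\\hline
\end{tabular}
\end{table}

Several questions remain. We do not know whether the logarithm in Theorem~\ref{thm_end} can be removed on every network. The theorem concerns the worst initial state, and an initial state not covered by Corollary~\ref{cor_spectral}(iii) may be forgotten earlier. Our constants grow quickly with $L$. Unrounded Gaussian noise is excluded, because its likelihood ratios are unbounded. The proofs also use the symmetry of the updates between regular agents, so they do not cover rules in which only one of two regular agents moves.

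\section{Examples}\label{sec_examples}

We illustrate the results by three exact calculations, all with the standard rule and a fixed survey satisfying Assumptions~\ref{asmp_noise} and~\ref{asmp_info}.

\medskip
\noindent\textbf{Two equal communities.}
In the model of~\cite{XJ}, the regular agents form two communities of size $n/2$. Edges have weight $l_s^{(r)}$ within a community and $l_d^{(r)}$ between communities, and each regular agent has total stubborn weight $l^{(s)}>0$. Computing $\alpha$ and applying Corollary~\ref{cor_spectral}(ii) gives
\[
 \tend(\eps)=\Big(1+\frac{(n-2)l_s^{(r)}+n\,l_d^{(r)}}{4l^{(s)}}\Big)\,n\,\big(\log n+O(1)\big),
\]
uniformly in the three weights. For an unbiased survey, this is also the transition time from any initial state whose average opinion differs from the stationary average by a fixed amount. The early behavior found in~\cite{XJ} changes with the ratio $l_s^{(r)}/l_d^{(r)}$, but the end time depends on these two weights only through the total weight. The clustering intervals proved there end before time $1/\lambda$, so the transient phase outlasts them by a factor of order at least $\log n$. When stubborn influence dominates, the formula becomes $(1+o(1))n\log n$.

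\medskip
\noindent\textbf{Unequal communities.}
Take two communities of sizes $n_1$ and $n_2$ with no edges between them. Let each member of community $k$ have total stubborn weight $2\alpha\lambda_k$, where $0<\lambda_1<\lambda_2$. Then $\lambda=\lambda_1$ and
\[
 \|h(t)\|^2=n_1(1-\lambda_1)^{2t}+n_2(1-\lambda_2)^{2t},\qquad
 t_*=\max_{k=1,2}\frac{\log n_k}{2\lambda_k}+O\Big(\frac1\lambda\Big).
\]
If $n_1=\lfloor n^{1/4}\rfloor$ and $\lambda_2=2\lambda_1$, there is a cutoff at $(\log n)/(4\lambda)$. The last community to settle is the one that relaxes faster, because it is larger. The two bounds of Corollary~\ref{cor_spectral}(i) are asymptotically $(\log n)/(8\lambda)$ and $(\log n)/(2\lambda)$, so Theorem~\ref{thm_end} is needed here. If instead $n_1$ is bounded and $\lambda_1\le\lambda_2/\log n$, then $\lambda t_*$ is bounded. One small and weakly influenced community then destroys the cutoff.

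\medskip
\noindent\textbf{Exact opinions settle later.}
Join each regular agent only to one common stubborn agent with opinion zero, using equal weights. Then $\lambda=1/(2n)$ and $t_*\sim n\log n$, and $\pi$ is the point mass at $\zero$. From $X(0)=\one$ we have $X_i(t)=2^{-N_i}$, where $N_i$ counts the interactions of agent $i$. So $X(t)\ne\zero$, and its total variation distance from $\pi$ is always one. Moreover, $d_W(t)=\EE_{\one}\{\|X(t)\|\}$. Put
\[
 M_t=\EE_{\one}\{\|X(t)\|^2\}=n\Big(1-\frac3{4n}\Big)^t .
\]
For $i\ne j$, we have $\EE_{\one}\{X_i(t)^2X_j(t)^2\}=(1-3/(2n))^t\le(M_t/n)^2$. Hence $\EE_{\one}\{\|X(t)\|^4\}\le M_t+M_t^2$, and H\"older's inequality gives
\[
 \frac{M_t}{\sqrt{1+M_t}}\le d_W(t)\le\sqrt{M_t}.
\]
The Wasserstein distance therefore becomes small at time $(4/3+o(1))n\log n$. At $t=\lfloor cn\log n\rfloor$ with $1<c<4/3$, we have $d(t)\to0$ and $\sqrt n(1-\lambda)^t\to0$, while $d_W(t)\to\infty$. Thus neither~\eqref{eq_forget} nor Theorem~\ref{thm_end} holds for exact opinions in Wasserstein distance.

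\section{Conclusion}\label{sec_conclusion}

We determined how long one noisy survey can distinguish gossip opinion dynamics from their steady state, for the worst initial state on an arbitrary undirected network with stubborn agents. Up to an error of order $\lambda^{-1}\log(2+\lambda t_*)$, the answer is the time $t_*$ at which the expected trajectories from the two extreme initial states come within Euclidean distance one. The survey also forgets the initial opinions at the rate of the expected dynamics, with a constant independent of the network. Natural next steps are to treat every individual initial state, repeated surveys, and asymmetric or nonlinear update rules.

\appendix

\section{Proof of Lemma~\ref{lem_hyper}}\label{app_hyper}

We use three standard facts. For a probability density $G$ with respect to $\PP$, write $\operatorname{Ent}(G)=\EE\{G\log G\}$.
\begin{itemize}
\item[(a)] \emph{Entropy inequality}~\cite[Chapter~4]{BLMbook}. For bounded $W$, we have $\EE\{GW\}\le\operatorname{Ent}(G)+\log\EE\{\exp W\}$.
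\item[(b)] \emph{Tensorization}~\cite[Chapter~4]{BLMbook}. If $\PP$ is a product measure and $\EE_k$ integrates out coordinate $k$, then $\operatorname{Ent}(G)\le\sum_k\EE\{G\log(G/\EE_kG)\}$.
\item[(c)] \emph{Exponential Efron--Stein inequality}, a special case of~\cite[Theorem~2]{BLM}. Let $Z$ be a bounded function of independent variables $Y_1,\dots,Y_n$. Let $Z^{(i)}$ be its value when $Y_i$ is replaced by an independent copy, and let $V=\sum_i\EE\{(Z-Z^{(i)})^2\mid Y\}$. Then for $\theta>0$,
\[
 \log\EE\{\exp(\theta(Z-\EE\{Z\}))\}\le\log\EE\{\exp(2\theta^2V)\}.
\]
\end{itemize}

The proof has four steps. Step~1 shows that weighting by $f$ preserves contraction. Step~2 bounds an exponential moment of the survey noise. Step~3 combines them into a gradient estimate, and Step~4 integrates this estimate. The passage from a gradient estimate to hypercontractivity is in the spirit of Wang's argument for diffusions~\cite{Wang}, and the interpolation in Step~4 adapts an idea of Otto and Villani~\cite{OV}.

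We may assume that $f$ is not zero almost everywhere. In Steps~1--3, the process starts at time $s$ from a deterministic state $x$. Write $\Phi=\Phi_{s,t}$, $X=X(t)$, $Y=Y(t)$, and
\[
 F_1(x)=\EE\{f(Y)\}>0,\qquad F_2(x)=\EE\{f(Y)^2\}.
\]
Let $\tilde\PP$ be the probability measure with density $f(Y)/F_1(x)$, and let $\tilde\EE$ be its expectation. Assumption~\ref{asmp_noise} gives, for all $x',x''\in[0,1]^n$,
\begin{equation}\label{eq_ratio}
 \Big|\log\frac{dK_{x'}}{dK_{x''}}\Big|\le L\|x'-x''\|_1 .
\end{equation}

\medskip
\noindent\textbf{Step 1 (Contraction under the weighted distribution).}
Set $c_0=\exp(-2L)$ and $\rho=\exp(-c_0\lambda|J|)$. We claim that for every deterministic $u\in\RR^n$,
\begin{equation}\label{eq_damp}
 \tilde\EE\{\|\Phi u\|^2\}\le\rho\|u\|^2 .
\end{equation}
Under $\tilde\PP$, the edges $(\omega_k)_{k\in J}$ have density proportional to $\int f\,dK_X$ with respect to their original distribution. By Lemma~\ref{lem_basic}(ii), replacing one edge changes $X$ by at most $2$ in $\ell^1$. By~\eqref{eq_ratio}, it changes this density by a factor of at most $\exp(2L)$. Hence, for $k\in J$, the $\tilde\PP$-probability that $\omega_k=e$ given all other edges is at least $c_0w_e$. The same is then true given only the earlier edges.

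Let $u_k=\Phi_{s,k}u$. Since $I-Q_e^2\succeq I-Q_e\succeq0$, for $k\in J$ we get
\[
 \tilde\EE\{\|u_{k-1}\|^2-\|u_k\|^2\mid\omega_{s+1},\dots,\omega_{k-1}\}
 \ge c_0\,u_{k-1}^\top(I-\bQ)u_{k-1}\ge c_0\lambda\|u_{k-1}\|^2 .
\]
The steps outside $J$ do not increase the norm. This proves~\eqref{eq_damp}.

\medskip
\noindent\textbf{Step 2 (An exponential moment).}
Let $(\delta_k)$ be a deterministic family admissible at $x$, and put $\psi_k=\Phi\delta_k$. Starting from $x+\delta_k$ with the same edges leads to $X+\psi_k$. By Lemma~\ref{lem_basic}(i), the family $(\psi_k)$ is admissible at $X$. Define
\[
 r_k=\frac{dK_{X+\psi_k}}{dK_X}(Y)-1 .
\]
By~\eqref{eq_ratio}, $|\log(1+r_k)|\le L$. Fix $\theta\ge1$ and deterministic numbers $a_k$ with $|a_k|\le\exp L$, and let $Z=\sum_ka_kr_k$. Let $\EE^\omega$ denote expectation given the edges. Then $\EE^\omega\{Z\}=0$. Put
\[
 N=\Big\|\Phi\sum_ka_k\delta_k\Big\|^2+\sum_ka_k^2\|\Phi\delta_k\|^2 .
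\]
We will construct a \emph{deterministic} vector $v$ such that
\begin{equation}\label{eq_mgf}
 \Lambda:=\log\EE^\omega\{\exp(\theta Z)\}\le C\big(\theta^2N+\|\Phi v\|^2\big),\qquad \|v\|^2\le C\theta^4\|a\|^2 .
\end{equation}
The point of this form is that $\Phi$ acts only on deterministic vectors, so that Step~1 applies.

Let $S_i=\partial_\xi\log\kappa(X_i,Y_i)$. Given the edges, the $S_i$ are independent and centered, and $|S_i|\le L$. Taylor's formula gives $|\log(1+r_k)-\psi_k^\top S|\le L\|\psi_k\|^2/2$. As $\|\psi_k\|\le1$, it follows that
\begin{equation}\label{eq_rk}
 r_k^2\le C\big((\psi_k^\top S)^2+\|\psi_k\|^2\big).
\end{equation}
Replace $Y_i$ by any $y\in\mathcal Y$. By Taylor's formula again, $1+r_k$ is multiplied by a factor that differs from $1+\sigma_i\psi_{ki}$ by at most $C\psi_{ki}^2$. Here $\sigma_i=\partial_\xi\log\kappa(X_i,y)-S_i$ does not depend on $k$, and $|\sigma_i|\le2L$. So $Z$ changes by at most
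\[
 2L\Big|\sum_ka_k(1+r_k)\psi_{ki}\Big|+C\sum_k|a_k|\psi_{ki}^2 .
\]
Admissibility and the Cauchy--Schwarz inequality give
\[
 \Big\|\sum_ka_kr_k\psi_k\Big\|^2\le\sum_ka_k^2r_k^2,\qquad
 \Big(\sum_k|a_k|\psi_{ki}^2\Big)^2\le\sum_ka_k^2\psi_{ki}^2 .
\]
Summing the squared changes over $i$ and using~\eqref{eq_rk}, we find that the quantity $V$ in (c) satisfies
\[
 V\le C_2\Big(N+\sum_ka_k^2(\psi_k^\top S)^2\Big).
\]
Set $b_k=2C_2\theta^2a_k^2$, $A=\sum_kb_k\delta_k\delta_k^\top$, and $M=\Phi A\Phi^\top$. Then (c) yields
\begin{equation}\label{eq_ES}
 \Lambda\le2C_2\theta^2N+\log\EE^\omega\{\exp(S^\top MS)\}.
\end{equation}

We next dominate $M$ by a diagonal matrix. Let $\bar b=2C_2\theta^2\exp(2L)\ge\max_kb_k$, and define
\[
 v_i=\min\Big\{\bar b,\ \sum_kb_k|\delta_{ki}|\Big\}.
\]
Then $\|v\|^2\le\bar b\sum_kb_k\le C\theta^4\|a\|^2$, as required. By~\eqref{eq_adm}, we have both $A\preceq\bar bI$ and $A\preceq\diag(\sum_kb_k|\delta_k|)$. The second bound holds because $(\delta_k^\top u)^2\le\|\delta_k\|_1\sum_i|\delta_{ki}|u_i^2$. Split any vector as $u=u'+u''$, with $u'$ supported on $\{i:v_i=\bar b\}$ and $u''$ on its complement. Applying the first bound to $u'$ and the second to $u''$ gives
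\[
 u^\top Au\le2u'^\top Au'+2u''^\top Au''\le2\sum_iv_iu_i^2 .
\]
The column sums of $\Phi$ are at most one, so $[\Phi^\top u]_j^2\le\sum_i\Phi_{ij}u_i^2$. Consequently,
\begin{equation}\label{eq_diag}
 M\preceq2\diag(\Phi v).
\end{equation}

Let $\Pi$ be the coordinate projection onto $\{i:[\Phi v]_i\le1/(16L^2)\}$, and let $M'=2\Pi M\Pi$. For the remaining coordinates, $[\Phi v]_i\le16L^2[\Phi v]_i^2$. Splitting $S$ in the same way as $u$ and using~\eqref{eq_diag}, we obtain
\[
 S^\top MS\le S^\top M'S+2S^\top(I-\Pi)M(I-\Pi)S\le S^\top M'S+64L^4\|\Phi v\|^2 .
\]
Moreover, $\|M'\|\le1/(4L^2)$ and $\tr M'\le2\tr M=2\sum_kb_k\|\psi_k\|^2\le C\theta^2N$. We linearize the remaining quadratic form with an independent standard Gaussian vector $W$, as in~\cite{HKZ}. Hoeffding's lemma gives $\EE^\omega\{\exp(u^\top S)\}\le\exp(L^2\|u\|^2/2)$, and so
\begin{align*}
 \EE^\omega\{\exp(S^\top M'S)\}&=\EE^\omega\{\exp(\sqrt2\,W^\top M'^{1/2}S)\}\le\EE^\omega\{\exp(L^2W^\top M'W)\}\\
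 &=\det(I-2L^2M')^{-1/2}\le\exp(2L^2\tr M').
\end{align*}
The last inequality uses $2L^2\|M'\|\le1/2$. Inserting these bounds into~\eqref{eq_ES} proves~\eqref{eq_mgf}.

\medskip
\noindent\textbf{Step 3 (Gradient estimate).}
Now choose
\[
 a_k=\tilde\EE\{r_k\}=\frac{F_1(x+\delta_k)}{F_1(x)}-1 .
\]
These numbers are deterministic, they satisfy $|\log(1+a_k)|\le L$, and $\tilde\EE\{Z\}=\|a\|^2$. Since $\EE\{\exp(\theta Z-\Lambda)\}=1$, fact (a) and Jensen's inequality give
\[
 \theta\|a\|^2-\tilde\EE\{\Lambda\}\le\tilde\EE\Big\{\log\frac{f(Y)}{F_1(x)}\Big\}\le\log\frac{F_2(x)}{F_1(x)^2}.
\]
By~\eqref{eq_damp} and admissibility, $\tilde\EE\{N\}\le2\rho\|a\|^2$ and $\tilde\EE\{\|\Phi v\|^2\}\le\rho\|v\|^2$. Hence~\eqref{eq_mgf} gives $\tilde\EE\{\Lambda\}\le C_3\rho\theta^4\|a\|^2$. The hypothesis of the lemma implies
\begin{equation}\label{eq_rho}
 \rho\le p^{-c_0C_0},
\end{equation}
so $2C_3\rho\le1$ if $C_0$ is large enough. Take $\theta=(2C_3\rho)^{-1/3}\ge1$. Then $\tilde\EE\{\Lambda\}\le\theta\|a\|^2/2$. Since $|\log(1+a_k)|\le C|a_k|$, we conclude that
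\begin{equation}\label{eq_grad}
 \sum_k\Big(\log\frac{F_1(x+\delta_k)}{F_1(x)}\Big)^2\le\chi\log\frac{F_2(x)}{F_1(x)^2},\qquad \chi=C_4\rho^{1/3},
\end{equation}
for every $x$ and every family admissible at $x$.

\medskip
\noindent\textbf{Step 4 (Integration over the old interactions).}
From now on, $\EE$ is expectation over $\omega_1,\dots,\omega_s$, which range over a finite product space, and $\EE_k$ integrates out $\omega_k$. We have $F=F_1(X(s))$. By homogeneity, assume that $\EE\{F_2(X(s))\}=1$. Put $U=\log F$ and $B=-\EE\{U\}$. Jensen's inequality gives $-B\le\log\EE\{F\}\le0$.

Let $U_k$ be the value of $U$ when step $k\le s$ is skipped. It does not depend on $\omega_k$. Lemma~\ref{lem_basic}(ii), \eqref{eq_ratio}, and~\eqref{eq_grad} show that
\begin{equation}\label{eq_Gamma}
 |U-U_k|\le L,\qquad \Gamma:=\sum_k(U-U_k)^2\le\chi\big(\log F_2(X(s))-2U\big).
\end{equation}
Start from the density $G_0=F^p/\EE\{F^p\}$ and resample each coordinate at rate one. The resulting densities are
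\[
 G_\tau=\prod_{k=1}^s\big(\exp(-\tau)\,\mathrm{Id}+(1-\exp(-\tau))\,\EE_k\big)G_0,\qquad
 \partial_\tau G_\tau=-\sum_k(G_\tau-\EE_kG_\tau).
\]
Define $u(\tau)=\EE\{G_\tau U\}$ and $H(\tau)=\operatorname{Ent}(G_\tau)$. Then $u(\tau)\to-B$ as $\tau\to\infty$, and
\[
 \mathcal I(\tau):=-H'(\tau)=\sum_k\EE\Big\{(G_\tau-\EE_kG_\tau)\log\frac{G_\tau}{\EE_kG_\tau}\Big\}.
\]
Jensen's inequality gives $\EE_k\log(G_\tau/\EE_kG_\tau)\le0$, so (b) implies $\mathcal I\ge H$. Thus $H(\tau)\le\exp(-\tau)H(0)$, and integration by parts gives
\begin{equation}\label{eq_intI}
 \int_0^\infty\exp(\tau/2)\,\mathcal I(\tau)\,d\tau\le2H(0).
\end{equation}

By~\eqref{eq_Gamma}, changing $\omega_k$ changes $G_0$ by a factor of at most $\exp(2Lp)$. Averaging over other coordinates preserves this property. Applying the $k$-th factor in the definition of $G_\tau$ last, we obtain
\[
 \frac{G_\tau}{\EE_kG_\tau}\ge\ell(\tau):=\exp(-\tau-2Lp)+1-\exp(-\tau).
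\]
We have $\ell\le1$, $\ell(\tau)\ge(\exp(-2Lp)+\tau)/3$ for $\tau\le1$, and $\ell(\tau)\ge1/2$ for $\tau\ge1$. Therefore
\begin{equation}\label{eq_intl}
 \int_0^\infty\frac{\exp(-\tau/2)}{\ell(\tau)}\,d\tau\le Cp .
\end{equation}
If $0<\ell\le1$ and $y\ge\ell$, then $(y-1)^2/y\le\ell^{-1}(y-1)\log y$. This follows from $\log y\ge(y-1)/y$ for $y\ge1$ and from $|\log y|\ge1-y$ for $y\le1$. Taking $y=G_\tau/\EE_kG_\tau$ gives
\[
 \sum_k\EE\Big\{\frac{(G_\tau-\EE_kG_\tau)^2}{G_\tau}\Big\}\le\frac{\mathcal I(\tau)}{\ell(\tau)} .
\]
By (a) and the normalization, $\EE\{G_\tau\log F_2(X(s))\}\le H(\tau)$. Hence~\eqref{eq_Gamma} gives $\EE\{G_\tau\Gamma\}\le\chi(H(\tau)-2u(\tau))$. Since $U_k$ does not depend on $\omega_k$, the Cauchy--Schwarz inequality yields
\[
 -u'(\tau)=\sum_k\EE\{(G_\tau-\EE_kG_\tau)(U-U_k)\}
 \le\Big(\chi\big(H(\tau)-2u(\tau)\big)\frac{\mathcal I(\tau)}{\ell(\tau)}\Big)^{1/2}.
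\]

Let $\tau_0\in[0,\infty]$ be the first time at which $u(\tau)\le-B$. For $\tau<\tau_0$, we have $H(\tau)-2u(\tau)\le H(0)+2B$. Integrate up to $\tau_0$, and apply the Cauchy--Schwarz inequality with~\eqref{eq_intI} and~\eqref{eq_intl}. This gives
\[
 u(0)+B\le\big(C_5\chi p\,H(0)(H(0)+2B)\big)^{1/2}\le(C_5\chi p)^{1/2}\,(H(0)+B).
\]
By~\eqref{eq_rho}, we can fix $C_0$, depending only on $L$, so that $C_5\chi p\le p^{-2}$ for all $p\ge2$. Then $u(0)+B\le(H(0)+B)/p$. Finally, the definition of $G_0$ gives $H(0)=p\,u(0)-\log\EE\{F^p\}$. Therefore
\[
 \frac1p\log\EE\{F^p\}=u(0)-\frac{H(0)}p\le-\Big(1-\frac1p\Big)B\le\Big(1-\frac1p\Big)\log\EE\{F\}.
\]
Under our normalization, this is~\eqref{eq_hyper}. \qed

\section{Proof of Lemma~\ref{lem_lower}}\label{app_lower}

Let $Z=\sum_ia_ig(Y_i)$ and $\Psi(x)=\sum_ia_i\bar g(x_i)$. Given the opinion vector $X$, the variable $Z$ has mean $\Psi(X)$ and variance at most $L\|a\|^2$. Assumption~\ref{asmp_noise} gives $|\partial_\xi\kappa|\le L\kappa$ and $|\partial_\xi^2\kappa|\le(L+L^2)\kappa$, so $|\bar g'|$ and $|\bar g''|$ are at most $C$.

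Let $X=X(t)$, and let $(\delta_k)$ be the family of Lemma~\ref{lem_basic}(ii) at time $t$. Taylor's formula and the Cauchy--Schwarz inequality give
\[
 \big(\Psi(X+\delta_k)-\Psi(X)\big)^2\le2\big(\delta_k^\top\nabla\Psi(X)\big)^2+C\sum_ia_i^2\delta_{ki}^2 .
\]
By admissibility, the sum over $k$ is at most $C\|a\|^2$. The vector $X+\delta_k$ does not depend on $\omega_k$, so the Efron--Stein inequality~\cite[Theorem~3.1]{BLMbook} gives
\[
 \Var_x\{\Psi(X)\}\le\sum_k\EE_x\big\{\big(\Psi(X+\delta_k)-\Psi(X)\big)^2\big\}\le C\|a\|^2 .
\]
Letting $t\to\infty$ gives the same bound under $\pi$, because $\Psi$ is continuous on $[0,1]^n$. Thus $Z$ has variance at most $C\|a\|^2$ under both $\mu=\mu_x(t)$ and $\mu_\pi$.

Let $z$ be the midpoint of the two means of $Z$. By the Cauchy--Schwarz inequality,
\[
 \Delta^2=\Big(\int(Z-z)\,d(\mu-\mu_\pi)\Big)^2\le2\dtv(\mu,\mu_\pi)\int(Z-z)^2\,d(\mu+\mu_\pi)
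 \le\dtv(\mu,\mu_\pi)\big(\Delta^2+C\|a\|^2\big).
\]
This is the first claim. For the second, take $a=h(t)$ and run the processes from $\one$ and $\zero$ with the same edges. Their difference at time $t$ is $\Phi_{0,t}\one\ge0$. Since $\bar g'\ge1$, the two means of $Z$ differ by at least $\|h(t)\|^2$. One of them differs from the stationary mean by at least $\|h(t)\|^2/2$, and~\eqref{eq_lower} follows. \qed

\section{Proof of Lemma~\ref{lem_deriv}}\label{app_deriv}

Let $\sigma=\exp(-L)/2$, let $\nu_0$ be the distribution with density $\kappa(0,\cdot)$, and define
\[
 \hat\kappa(\xi,y)=\frac{\kappa(\xi,y)-\sigma\kappa(0,y)}{1-\sigma}.
\]
By Assumption~\ref{asmp_noise}, the numerator is at least $\kappa(\xi,y)/2$. So $\hat\kappa$ is a survey with $|\partial_\xi\log\hat\kappa|\le2L$ and $|\partial_\xi^2\log\hat\kappa|\le2(L+L^2)+4L^2$. Denote its product distributions by $\hat K_x$ and its answers by $\hat Y$. We can generate $Y$ from $\hat Y$ as follows. Take independent Bernoulli variables $B_i$ with mean $\sigma$. Set $Y_i=\hat Y_i$ if $B_i=0$, and draw $Y_i$ independently from $\nu_0$ if $B_i=1$.

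Let $\hat\varphi(y)=\EE\{\varphi(Y)\mid\hat Y=y\}$. Let $\hat\varphi_i(y)$ be the integral of $\hat\varphi$ over its $i$-th coordinate with respect to $\nu_0$. Then $\hat\varphi_i(y)=\EE\{\varphi(Y)\mid\hat Y=y,B_i=1\}$, and so
\[
 \EE\{\varphi(Y)(B_i-\sigma)\mid\hat Y=y\}=\sigma\big(\hat\varphi_i(y)-\hat\varphi(y)\big).
\]
Given $\hat Y$, the variables $(B_i-\sigma)/\sqrt{\sigma(1-\sigma)}$ are centered and orthonormal. Put $f_i=\sqrt\sigma\,|\hat\varphi-\hat\varphi_i|$. Bessel's inequality gives
\[
 \|f(y)\|^2\le\Var\{\varphi(Y)\mid\hat Y=y\}.
\]
Taking expectations proves the second inequality of the lemma.

For the first, let $\Psi(x)=\int\varphi\,dK_x=\int\hat\varphi\,d\hat K_x$. The function $\partial_\xi\log\hat\kappa(x_i,y_i)$ has mean zero under $\hat K_x$, and $\hat\varphi_i$ does not depend on $y_i$. Hence
\[
 |\partial_i\Psi(x)|=\Big|\int\big(\hat\varphi(y)-\hat\varphi_i(y)\big)\,\partial_\xi\log\hat\kappa(x_i,y_i)\,\hat K_x(dy)\Big|
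 \le\frac{2L}{\sqrt\sigma}\int f_i\,d\hat K_x .
\]
For fixed edges, $X(t)$ is affine in $X(0)$ with linear part $\Phi_{0,t}$. Therefore
\[
 u^\top\nabla_x\EE_x\{\varphi(Y(t))\}=\EE_x\{\nabla\Psi(X(t))^\top\Phi_{0,t}u\}.
\]
Since $\Phi_{0,t}$ is nonnegative, the first inequality follows with $C=2L/\sqrt\sigma$. \qed

\end{document}
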